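\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\MSD}{\mathrm{MSD}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{How Often Must Perturbations Cancel?\\
The Optimal Error of Private Decentralized Learning\\ with Few Coordinated Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbations that sum to zero across a network allow decentralized learning to match the accuracy of a trusted curator, but they rely on shared secrets. Locally generated perturbations need no secrets, and increase the error of the published model by a factor of the network size. We determine what is achievable between these extremes. Agents may exchange any number of locally perturbed messages, and may compute a sum under cancelling perturbations in only $r$ rounds. For $K$ agents, dimension $M$, privacy level $\epsilon$ and condition number $\kappa$, let $\xi=\kappa^2M/(K\epsilon^2)$. When $(r+1)\xi\le1$ and $M\gtrsim\log^2K$, we show that the optimal relative mean-square error is $[\Theta((r+1)\xi)]^{r+1}+\Theta(\xi/K)$. A simple gradient algorithm attains it. The lower bound permits arbitrary computation and messages of any length, and assumes privacy against coalitions of half of the agents. In particular, if $\xi=K^{-p}$, then $\lceil1/p\rceil$ coordinated rounds are necessary and sufficient to match the curator.
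\end{abstract}

\section{Introduction and Related Works}

Each of $K$ networked agents holds a private loss $J_k:\R^M\to\R$, and the network seeks the model
\begin{equation}
w^o\triangleq\arg\min_w J(w),\qquad J(w)\triangleq\frac1K\sum_{k=1}^KJ_k(w).
\end{equation}
Vlaski and Sayed~\cite{VS} asked whether privacy perturbations can be generated without coordination and still cancel. With symmetric weights $a_{\ell k}$, independent noise $\boldsymbol v_{k,i}$ and exact gradients, their graph-homomorphic recursion can be written as
\begin{align}
\boldsymbol\phi_{k,i}&=\w_{k,i-1}-\mu\nabla J_k(\w_{k,i-1}),\label{eq:gh1}\\
\boldsymbol\psi_{k,i}&=\boldsymbol\phi_{k,i}+\boldsymbol v_{k,i},\\
\w_{k,i}&=\boldsymbol\phi_{k,i}+\sum_{\ell}a_{\ell k}(\boldsymbol\psi_{\ell,i}-\boldsymbol\psi_{k,i}).\label{eq:gh3}
\end{align}
Step~\eqref{eq:gh3} leaves the network centroid unchanged. However, no agent observes the centroid. A model computed from the private messages is subject to the lower bounds of local differential privacy, and for well-conditioned losses its mean-square error is at best of order $M/(K\epsilon^2)$~\cite{DJW,DR}.

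To do better, the agents can mask the messages themselves with perturbations $\boldsymbol q_k$ that satisfy
\begin{equation}\label{eq:null}
\sum_{k=1}^K\boldsymbol q_k=0.
\end{equation}
Only the sum of the messages is then revealed, and the error can be reduced to the order $M/(K^2\epsilon^2)$ of a trusted curator. The masks in~\eqref{eq:null} require shared secrets, so we call such an exchange a \emph{coordinated round}. Algorithms such as~\cite{RVS,DECOR} use coordinated perturbations at every iteration.

How often is coordination actually needed? We allow unlimited uncoordinated communication and count only the number $r$ of coordinated rounds. Let $\kappa$ be the condition number, let $R$ bound $\|w^o\|$, and define
\begin{equation}\label{eq:xi}
\xi\triangleq\frac{\kappa^2M}{K\epsilon^2}.
\end{equation}
For $(r+1)\xi\le1$ and $M\gtrsim\log^2K$, Theorems~\ref{th:upper} and~\ref{th:lower} show that the optimal mean-square deviation is
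\begin{equation}\label{eq:main}
\MSD_r=R^2\Big(\big[\Theta\big((r+1)\xi\big)\big]^{r+1}+\Theta\big(\xi/K\big)\Big),
\end{equation}
with absolute constants. Each coordinated round therefore raises the power of the local error $\xi$ by exactly one, until the error of the curator is reached.

\subsection{Related Works}

The two ends of~\eqref{eq:main} are the known local rate~\cite{DJW,DR} and central rate~\cite{BST,BS}. Cancelling perturbations underlie secure aggregation~\cite{SecAgg} and the correlated-noise mechanisms of~\cite{GOPA,Pathegama}. The closest works on learning are~\cite{RVS}, where perturbations cancel within neighborhoods, and~\cite{DECOR}, which attains the central trade-off on any connected graph. We know of no earlier lower bound that charges only for coordinated rounds while leaving locally private interaction free.

Our algorithm has the structure of variance-reduced gradient methods~\cite{SVRG,ZMJ}, with a coordinated round in place of the full gradient. The low sensitivity of gradient differences was exploited in~\cite{Arora,DIFF2}. Distributed noise generation goes back to~\cite{ODO}, and geometric noise schedules appear in~\cite{HMV}.

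The lower bound is the main contribution. It uses nested regions in the manner of~\cite{NY}, pointer chasing~\cite{NW}, and the fact that privacy limits information~\cite{McGregor}. Pointer chasing was applied to local privacy in~\cite{JMR} and studied with unlimited interaction in~\cite{FORR}. Two further ingredients are needed here. First, we show that the quadratic information contraction of~\cite{DJW} survives conditioning on secure sums, although these sums make the agents dependent. Second, we interleave several pointer chains across scales. A coordinated round can then advance all chains at once, while uncoordinated messages must pay for each pointer separately.

\section{Learning with Few Coordinated Rounds}

We assume that the graph is connected and that all links are observed. Every message can then be relayed to all agents, and we treat it as public.

\begin{definition}[\textbf{Protocol with $r$ coordinated rounds}]\label{def:protocol}
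Each agent has two private random tapes, and all tapes are independent. A protocol is a finite schedule of steps of two kinds.
\begin{itemize}
\item In an \emph{open step}, one agent publishes a message computed from its loss, the transcript so far, and its first tape.
\item In a \emph{coordinated round}, every agent computes an element of a common abelian group from its loss, the transcript so far, and its second tape. Only the sum of these submissions is published.
\end{itemize}
There are $r$ coordinated rounds and any number of open steps. The output $\widehat\w$ is a function of the transcript.
\end{definition}

All spaces are standard Borel and all maps are measurable. Adaptive schedules of bounded length are covered by inserting empty messages. The recursion~\eqref{eq:gh1}--\eqref{eq:gh3} is a protocol with $r=0$. Over a finite group, a coordinated round is realized by masks that are uniform subject to~\eqref{eq:null}. We also admit real-valued sums and ignore their discretization. Shuffling discrete messages is a special case, because a multiset is a sum of indicator vectors.

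The separation of the tapes expresses that secrets from coordinated rounds are not spent in open steps. Some such rule is needed for the count $r$ to be meaningful. Otherwise, one sum of long random pads would supply the masks for any number of later sums.

The proposed algorithm runs in stages $j=0,\dots,r$, starting from $\z_0=0$. Stage $j$ first estimates the gradient at its anchor $\z_j$:
\begin{equation}\label{eq:anchor}
\boldsymbol g_j=\frac1K\sum_{k=1}^K\big(\nabla J_k(\z_j)+\boldsymbol n_{k,j}\big),\qquad \boldsymbol n_{k,j}\sim\mathcal N(0,\sigma_j^2I).
\end{equation}
For $j=0$ the summands are published in open steps. For $j\ge1$ the sum is a coordinated round. The stage then sets $\w_0=\z_j$ and iterates, for $i=0,\dots,N-1$,
\begin{align}
\boldsymbol\psi_{k,i}&=\nabla J_k(\w_i)-\nabla J_k(\z_j)+\boldsymbol v_{k,i},\qquad
\boldsymbol v_{k,i}\sim\mathcal N\Big(0,\frac KM\delta^2\|\w_i-\z_j\|^2I\Big),\label{eq:diff}\\
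\w_{i+1}&=\Pi\Big[\w_i-\mu_i\Big(\boldsymbol g_j+\frac1K\sum_{k=1}^K\boldsymbol\psi_{k,i}\Big)\Big].\label{eq:update}
\end{align}
The messages~\eqref{eq:diff} are open, all noise is freshly drawn, and $\Pi$ projects onto $\{\|w\|\le R\}$. We set $\z_{j+1}=\w_N$ and output $\widehat\w=\z_{r+1}$. In terms of the smoothness $\delta$ and curvature $\nu$ defined below, the parameters are
\begin{equation}\label{eq:params}
N=\Big\lfloor\frac{K\epsilon^2}{8(r+1)M}\Big\rfloor,\quad
\mu_i=\frac{2}{\nu(i+16\kappa^2)},\quad
\sigma_0^2=\frac{64\delta^2R^2}{\epsilon^2},\quad
\sigma_j^2=\frac{2^{r+2-j}\sigma_0^2}{K}\ \ (j\ge1).
\end{equation}
The local gradients need not be small near $w^o$, but their differences in~\eqref{eq:diff} are. Once a coordinated round has accounted for the large part, the uncoordinated noise is proportional to the current error.

\section{Analysis}

\subsection{Modeling Conditions}

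\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
Each $J_k$ has a $\delta$-Lipschitz gradient, and $\|\nabla J_k(0)\|\le\delta R$.
\end{assumption}

\begin{assumption}[\textbf{Curvature of the aggregate}]\label{as:curv}
There is a point $w^o$ with $\|w^o\|\le R$ such that, for all $w\in\R^M$,
\begin{equation}
\langle\nabla J(w),w-w^o\rangle\ge\nu\|w-w^o\|^2.
\end{equation}
\end{assumption}

Assumption~\ref{as:curv} implies that $w^o$ minimizes $J$ and $\nabla J(w^o)=0$. It covers $\nu$-strongly convex aggregates, but requires neither $J$ nor the $J_k$ to be convex. Throughout, $\kappa\triangleq\delta/\nu\ge2$, $0<\epsilon\le1$, and $K\ge4$ is even. Logarithms are natural, and $c,C$ denote positive absolute constants.

\subsection{Privacy Analysis}

We protect the entire loss of an agent. The \emph{view} of a coalition consists of the transcript and the tapes of its members.

\begin{definition}[\textbf{Privacy}]\label{def:privacy}
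Consider any coalition of at most $K/2$ agents, and any two collections of losses that satisfy Assumption~\ref{as:smooth} and differ at one agent outside the coalition. Let $P,P'$ be the two laws of the view. A protocol is \emph{$\epsilon$-private} if their R\'enyi divergences always satisfy
\begin{equation}
D_\alpha(P\|P')\le\alpha\epsilon^2/2\qquad\text{for all }\alpha>1.
\end{equation}
It is \emph{purely $\epsilon$-private} if always $P\le e^\epsilon P'$.
\end{definition}

The first notion is zero-concentrated differential privacy with cost $\epsilon^2/2$. We use four facts from~\cite{BS}:
\begin{itemize}
\item Adding $\mathcal N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $\Delta$ costs $\Delta^2/(2\sigma^2)$.
\item Costs add under adaptive composition.
\item Changing $g$ inputs instead of one multiplies the cost by at most $g^2$.
\item Pure $\epsilon$-privacy implies $\epsilon$-privacy.
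\end{itemize}
The coalition size $K/2$ is the natural threshold when message length is unrestricted. With an honest majority, two rounds of shuffling already compute any finite functionality with statistical security~\cite{BHNS}.

\begin{theorem}[\textbf{Privacy of the staged algorithm}]\label{th:privacy}
Algorithm~\eqref{eq:anchor}--\eqref{eq:params} is $\epsilon$-private.
\end{theorem}

\begin{proof}
Fix the tapes of the coalition and an agent $k$ outside it. Given the past, the open messages of other agents do not depend on $J_k$. The message~\eqref{eq:diff} has sensitivity at most $2\delta\|\w_i-\z_j\|$, and so costs at most $2M/K$. The $(r+1)N$ such messages cost at most $\epsilon^2/4$ together.

Since $\|\nabla J_k(\z_j)\|\le2\delta R$, an anchor gradient has sensitivity at most $4\delta R$. Stage $0$ thus costs a further $\epsilon^2/8$. In stage $j\ge1$, the agents outside the coalition add noise of total variance at least $K\sigma_j^2/2=2^{r+1-j}\sigma_0^2$, so the sum costs at most $2^{j-r-1}\epsilon^2/8$. The total is at most $\epsilon^2/2$.
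\end{proof}

\subsection{Performance Analysis}

Define
\begin{equation}
\MSD_r\triangleq\inf\,\sup\,\E\|\widehat\w-w^o\|^2,
\end{equation}
where the infimum is over $\epsilon$-private protocols with $r$ coordinated rounds, and the supremum is over losses satisfying Assumptions~\ref{as:smooth}--\ref{as:curv}. Define $\MSD_r^{\rm pure}$ likewise for pure privacy.

\begin{lemma}[\textbf{One-step relation}]\label{lem:step}
Suppose $\w_{i+1}=\Pi[\w_i-\mu_i(\nabla J(\w_i)+\boldsymbol d+\boldsymbol s_i)]$, where $\w_0$ and $\boldsymbol d$ are determined before the first step. Suppose that, given the past, $\boldsymbol s_i$ has mean zero and second moment at most $\eta_i\delta^2\|\w_i-\w_0\|^2$, with $\eta_i\le1$. Put $m_i=\E\|\w_i-w^o\|^2$ and $b=\E\|\boldsymbol d\|^2/\nu^2$. If $\mu_i\nu\le1/(8\kappa^2)$, then
\begin{equation}\label{eq:step}
m_{i+1}\le(1-\mu_i\nu)m_i+3\mu_i\nu b+2\mu_i^2\delta^2\eta_im_0.
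\end{equation}
\end{lemma}

\begin{proof}
The projection does not increase the distance to $w^o$. Expand the square, and use Assumption~\ref{as:curv}, the bound $\|\nabla J(w)\|\le\delta\|w-w^o\|$, and
$2|\langle d,w-w^o\rangle|\le\frac\nu2\|w-w^o\|^2+\frac2\nu\|d\|^2$. This gives
\[
m_{i+1}\le\big(1-\tfrac32\mu_i\nu\big)m_i+2\mu_i\nu b+2\mu_i^2(\delta^2m_i+\nu^2b)+2\mu_i^2\delta^2\eta_i(m_i+m_0).
\]
The step-size condition ensures $4\mu_i^2\delta^2\le\mu_i\nu/2$ and $2\mu_i^2\nu^2\le\mu_i\nu$.
\end{proof}

\begin{theorem}[\textbf{Achievable error}]\label{th:upper}
For every $r\ge0$,
\begin{equation}\label{eq:upper}
\MSD_r\le R^2\Big(\big(512(r+1)\xi\big)^{r+1}+1536\,\frac{\xi}{K}\Big).
\end{equation}
Moreover, with a constant $C_{r,\kappa}$ depending only on $r$ and $\kappa$,
\begin{equation}\label{eq:upperpure}
\MSD_r^{\rm pure}\le C_{r,\kappa}R^2\Big(\xi^{r+1}+\frac{M^2}{K^2\epsilon^2}\Big).
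\end{equation}
\end{theorem}

\begin{proof}
Let $\gamma=128(r+1)\xi$. If $\gamma>1/4$, the output $\widehat\w=0$ satisfies~\eqref{eq:upper}, so assume $\gamma\le1/4$. Lemma~\ref{lem:step} applies to stage $j$ with $\boldsymbol d=\boldsymbol g_j-\nabla J(\z_j)$ and $\eta_i=1$. The corresponding values of $b$ are
\[
b_0=64\,\xi R^2,\qquad b_j=256\cdot2^{r-j}\xi R^2/K\quad(j\ge1).
\]
Write $t=i+16\kappa^2$ and $H=16\kappa^2m_0$. We claim that $m_i\le3b_j+H/t$. This holds for $i=0$, and~\eqref{eq:step} gives the induction step:
\[
m_{i+1}\le\Big(1-\frac2t\Big)\Big(3b_j+\frac Ht\Big)+\frac{6b_j}t+\frac H{2t^2}
=3b_j+H\,\frac{t-3/2}{t^2}\le3b_j+\frac H{t+1}.
\]
Since $16\kappa^2/(N+1)\le\gamma$, we obtain
\begin{equation}\label{eq:stage}
\E\|\z_{j+1}-w^o\|^2\le\gamma\,\E\|\z_j-w^o\|^2+3b_j.
\end{equation}
Now $\|\z_0-w^o\|\le R$ and $3b_0\le\frac32\gamma R^2$. Iterating~\eqref{eq:stage} yields
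\[
\E\|\widehat\w-w^o\|^2\le\tfrac52\gamma^{r+1}R^2+\frac{768\,\xi R^2}K\sum_{j=1}^r(2\gamma)^{r-j},
\]
which implies~\eqref{eq:upper}.

For pure privacy, constants in $O(\cdot)$ may depend on $r$ and $\kappa$. We may assume that $\xi$ is below any fixed such constant, since otherwise $\widehat\w=0$ suffices. For each $\epsilon'\le1$ there is a purely $\epsilon'$-private, unbiased randomizer on the unit ball of $\R^M$ with second moment at most $CM/\epsilon'^2$~\cite{DJW}. We use it, suitably rescaled, for all open messages. The anchor of stage $0$ receives budget $\epsilon/3$, so $b_0=O(\xi R^2)$.

In the inner iterations, let $q=1-1/(8\kappa^2)$, and use the step-sizes, length and privacy budgets
\[
\mu_i=\frac{1-q}\nu,\qquad N=\Big\lceil\frac{\log\xi}{\log q}\Big\rceil,\qquad
\epsilon_i=\frac{(1-q^{1/4})\,\epsilon}{3(r+1)}\,q^{(N-i)/4}.
\]
These budgets total at most $\epsilon/3$ over all stages. They give $\eta_i=O(\xi q^{-(N-i)/2})=O(\sqrt\xi)$, so $\eta_i\le1$. Unrolling~\eqref{eq:step} gives
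\[
m_N\le q^Nm_0+3b_j+O\Big(\xi\sum_{i<N}q^{(N-i)/2}\Big)m_0,
\]
which is~\eqref{eq:stage} with $\gamma=O(\xi)$.

In a coordinated round, each agent adds to each coordinate the difference of two independent Gamma variables of shape $2/K$ and scale $12r\delta R\sqrt M/\epsilon$. The noise of any $K/2$ agents sums to Laplace noise of that scale. The $\ell_1$-sensitivity is at most $4\delta R\sqrt M$, so the $r$ rounds use a total budget of $\epsilon/3$. They have $b_j=O(R^2M^2/(K^2\epsilon^2))$, and iterating~\eqref{eq:stage} proves~\eqref{eq:upperpure}.
\end{proof}

\subsection{Optimality}

We construct losses whose minimizer is described by $L$ digits of $M$ bits each, at geometrically decreasing scales. Each digit is looked up from the digit $D$ places before it, in a table known to only one half of the network.

\paragraph{Digits.}
Fix integers $D,L\ge1$ and let $n=2^M$. For $l\le\min\{D,L\}$, draw $x_l$ uniformly from $[n]$. For $D<l\le L$, draw a uniformly random table $F_l:[n]\to[n]$ and set
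\begin{equation}
x_l=F_l(x_{l-D}).
\end{equation}
Let $\theta$ collect these independent draws. The digits $x_1,\dots,x_L$ are independent and uniform. They form \emph{chains}, one for each residue of $l$ modulo $D$. Split the agents into halves $A$ and $B$. The index $l$ and its draw \emph{belong to} $A$ if $\lceil l/D\rceil$ is odd, and to $B$ otherwise. Ownership thus alternates along each chain.

\paragraph{Cells.}
By a volume argument, the unit ball contains points $e_1,\dots,e_n$ at mutual distance at least $1/2$. Let $\beta=32^{-D}$ and $\rho_i=R\beta\,32^{-i}$. The \emph{cell} of a string $u\in[n]^i$ is the closed ball of radius $\rho_i$ around
\[
w(u)\triangleq\sum_{l=1}^i\frac{\rho_{l-1}}4\,e_{u_l}.
\]
The cells of the $n$ one-digit extensions of $u$ are disjoint, because their radii are $\rho_i/32$ and their centers are at least $\rho_i/8$ apart. They lie within distance $\rho_i/4+\rho_i/32<\rho_i/2$ of $w(u)$.

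\paragraph{Losses.}
Fix a smooth function $\omega:\R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For $\|e\|\le1$, the gradient and Hessian of $w\mapsto\omega(\|w\|)\langle e,w\rangle$ have norm at most an absolute constant $C_0\ge1$. For $l\le D$, let $\Phi_l(w)=\frac14\rho_{l-1}\langle e_{x_l},w\rangle$. For $l>D$, let
\begin{equation}\label{eq:Phi}
\Phi_l(w)=\frac{\rho_{l-1}}4\sum_{u\in[n]^{l-D}}\omega\Big(\frac{\|w-w(u)\|}{\rho_{l-D}}\Big)\big\langle e_{F_l(u_{l-D})},\,w-w(u)\big\rangle.
\end{equation}
Let $\Phi_A$ and $\Phi_B$ be the sums of $\Phi_l$ over the indices $l\le L$ that belong to $A$ and to $B$.

Fix an integer $1\le h\le K/4$. In each half, choose a uniformly random set of $h$ \emph{active} agents, independently of everything else. Set
\begin{equation}\label{eq:hard}
J_k(w)=\frac{3\nu}{2}\Big(\frac12\|w\|^2-\frac Kh\,\mathbf 1\{k\text{ is active}\}\,\Phi_A(w)\Big),\qquad k\in A,
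\end{equation}
and likewise for $k\in B$ with $\Phi_B$. Finally, take $D$ to be the smallest integer for which
\begin{equation}\label{eq:beta}
\beta\le\frac{\min\{1,\kappa h/K\}}{48C_0}.
\end{equation}
Then $\beta\ge c\min\{1,\kappa h/K\}$ and $1\le D\le C\log K$.

\begin{lemma}[\textbf{Hard losses}]\label{lem:hard}
The losses~\eqref{eq:hard} satisfy Assumptions~\ref{as:smooth}--\ref{as:curv}. Their average is $\nu$-strongly convex, with minimizer $w^o=w(x_1,\dots,x_L)$. Any point within distance $\rho_L$ of $w^o$ determines all the digits.
\end{lemma}

\begin{proof}
The term of~\eqref{eq:Phi} indexed by $u$ has Hessian norm at most $C_0\rho_{l-1}/(4\rho_{l-D})=8C_0\beta$. Its Hessian vanishes outside the shell $\rho_{l-D}/2\le\|w-w(u)\|\le\rho_{l-D}$. By the nesting of the cells, these shells are disjoint over all strings of all lengths. Hence $\Phi_A$, $\Phi_B$ and $\Phi_A+\Phi_B$ have Hessian norm at most $8C_0\beta$. Their gradients have norm at most $\sum_lC_0\rho_{l-1}/4\le C_0R\beta$.

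By~\eqref{eq:beta} and $\kappa\ge2$, it follows that $\|\nabla^2J_k\|\le\frac32\nu(1+\kappa/6)\le\delta$ and $\|\nabla J_k(0)\|\le\delta R$. The average is $J=\frac32\nu(\frac12\|w\|^2-\Phi_A-\Phi_B)$, whose Hessian is at least $\frac32\nu\cdot\frac56I\succeq\nu I$.

The point $w(x_1,\dots,x_L)$ lies in the inner half of the cell of each prefix of $(x_1,\dots,x_L)$, and in no other cell. At this point $\nabla\Phi_l=\frac14\rho_{l-1}e_{x_l}$ for every $l$, so $\nabla J$ vanishes. The last claim holds because the cells of strings of length $L$ are disjoint.
\end{proof}

Now run any $\epsilon$-private protocol on these losses. Let $T=(T_1,T_2,\dots)$ be its transcript, with each published sum replaced by the pair $(S_A,S_B)$ of sums over the two halves. This enlarged transcript has two properties.

\begin{itemize}
\item[(P1)] \emph{$T$ is $\epsilon$-private with respect to every agent, and purely so if the protocol is.} Indeed, $T$ can be computed from the view of the coalition $B$, which covers the agents in $A$, and vice versa.
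\item[(P2)] \emph{Given all losses and $T_{<t}$, the law of an open message of agent $k$ depends only on $J_k$ and $T_{<t}$. In a coordinated round, $S_A$ and $S_B$ are conditionally independent, and the law of each depends only on $T_{<t}$ and the losses in its own half.} Indeed, fixing $T_{<t}$ places separate constraints on each first tape, on the second tapes of $A$, and on the second tapes of $B$.
\end{itemize}

The next lemma bounds the information in all of $T$, and gives a bound smaller by a factor of order $K$ for the open steps. The latter holds even given the earlier sums.

\begin{lemma}[\textbf{Information in the transcript}]\label{lem:info}
We have
\begin{equation}\label{eq:info}
I(\theta;T)\le2h^2\epsilon^2,\qquad
\sum_{t\ \mathrm{open}}I(\theta;T_t\mid T_{<t})\le\frac{432\,h^2\epsilon^2}{K}.
\end{equation}
Under pure privacy, also $I(\theta;T)\le2h\epsilon$.
\end{lemma}

\begin{proof}
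Each instance differs in at most $2h$ agents from the instance with no active agents, which does not depend on $\theta$. By (P1) and group privacy, the Kullback--Leibler divergence between the two laws of $T$ is at most $(2h)^2\epsilon^2/2$, and at most $2h\epsilon$ in the pure case. This bounds $I(\theta;T)$.

For the open steps, fix $\theta$ and an agent $k$. It is active with probability $s=2h/K\le1/2$. Let $P^1$ and $P^0$ be the laws of $T$ given $\theta$ and given that $k$ is active or inactive, respectively. The active sets in the two cases can be coupled so that they differ by exchanging $k$ with one other agent. Group privacy for two agents gives $D_2\le4\epsilon^2$ for each coupled pair. By joint convexity of the $\chi^2$-divergence,
\[
\chi^2(P^1\|P^0)\le e^{4\epsilon^2}-1\le54\epsilon^2.
\]
Let $\Lambda_t$ be the likelihood ratio of $P^1$ to $P^0$ on $T_{\le t}$. It is a martingale under $P^0$ with $\Lambda_0=1$, so
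\begin{equation}\label{eq:mart}
\sum_t\E_{P^0}(\Lambda_t-\Lambda_{t-1})^2=\chi^2(P^1\|P^0)\le54\epsilon^2.
\end{equation}

Let $t$ be an open step of agent $k$. By (P2), the message has a conditional law $Q^1$ if $k$ is active and $Q^0$ if it is not, and $Q^0$ does not depend on $\theta$. Given $\theta$ and $T_{<t}$, its law is therefore $(1-p)Q^0+pQ^1$, where
\[
p=\frac{s\Lambda_{t-1}}{1-s+s\Lambda_{t-1}}.
\]
The Kullback--Leibler divergence of this mixture from $Q^0$ is at most its $\chi^2$-divergence, which equals $p^2\chi^2(Q^1\|Q^0)$. Given $\theta$, the law of $T_{<t}$ has density $1-s+s\Lambda_{t-1}$ with respect to $P^0$. Hence
\[
\E\big[p^2\chi^2(Q^1\|Q^0)\,\big|\,\theta\big]
\le\frac{s^2}{1-s}\,\E_{P^0}\big[\Lambda_{t-1}^2\chi^2(Q^1\|Q^0)\big]
=\frac{s^2}{1-s}\,\E_{P^0}(\Lambda_t-\Lambda_{t-1})^2.
\]
Since $Q^0$ does not depend on $\theta$, the average of the left side over $\theta$ bounds $I(\theta;T_t\mid T_{<t})$. By~\eqref{eq:mart}, the open steps of agent $k$ contribute at most $108s^2\epsilon^2$. Summing over the $K$ agents completes the proof.
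\end{proof}

We next show that a coordinated round moves information only one place along each chain. Digits beyond the first $rD$ must therefore be paid for by open steps.

\begin{lemma}[\textbf{Progress per coordinated round}]\label{lem:progress}
Let $e/n<\tau<1$ and $\lambda=\log n/(\log(n\tau)-1)$. Then
\begin{equation}\label{eq:progress}
\sum_{l=rD+1}^{L}I(x_l;T)\le\lambda^r\Big(\frac{432\,h^2\epsilon^2}{K}+rL\tau K^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
List the digits chain by chain, in increasing order of index within each chain. Let $X_l$ be the tuple of digits that precede $x_l$ in this list. For $l>D$ we have $X_l=(X_{l-D},x_{l-D})$, and $F_l$ is independent of $X_l$.

Let $T^j$ be the part of $T$ before coordinated round $j+1$, with $T^r=T$. Let $\mathcal I_j$ be the part of the sum in~\eqref{eq:info} due to the open steps that follow exactly $j$ coordinated rounds. Define
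\[
\Sigma_j=\sum_{l>jD}I(x_l;T^j\mid X_l).
\]
The chain rule gives $\Sigma_0\le\mathcal I_0$.

For $j\ge1$, write $T^j=(T^{j-1},S,O)$, where $S=(S_A,S_B)$ comes from round $j$ and $O$ collects the subsequent open messages. By the chain rule again,
\begin{equation}\label{eq:openpart}
\sum_{l=1}^LI(x_l;O\mid T^{j-1},S,X_l)=I(x_1,\dots,x_L;O\mid T^{j-1},S)\le\mathcal I_j.
\end{equation}
We claim that, for $l>D$,
\begin{equation}\label{eq:shift}
I(x_l;T^{j-1},S\mid X_l)\le\lambda\,I(x_{l-D};T^{j-1}\mid X_{l-D})+\tau K^2.
\end{equation}

By symmetry, suppose that $l$ belongs to $A$, so that $l-D$ belongs to $B$. Put $Z=(T^{j-1},X_{l-D})$. The draws and active set of $A$ are a priori independent of those of $B$, and they remain so given $Z$. To see this, note that by (P2) the likelihood of $T^{j-1}$ factors over the halves. Moreover, fixing $X_{l-D}$ fixes initial segments of chains, which amounts to prescribing certain initial digits and table entries, each belonging to one half. Given $Z$, the digit $x_{l-D}$ is a function of the draws of $B$. Using (P2) once more, $(F_l,S_A)$ and $(x_{l-D},S_B)$ are independent given $Z$.

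For $y\in[n]$, let $\pi_y=\Pr(x_{l-D}=y\mid Z)$. Let $\Delta_y\in[0,\log n]$ be the Kullback--Leibler divergence of the law of $F_l(y)$ given $(Z,S_A)$ from the uniform law. Since $x_l$ is uniform and independent of $X_l$, the conditional independence just shown gives
\begin{equation}\label{eq:split}
I(x_l;T^{j-1},S\mid X_l)=\E\sum_y\pi_y\Delta_y\le\tau\sum_y\E\Delta_y+\log n\cdot\Pr(\pi_{x_{l-D}}>\tau).
\end{equation}
The entries of $F_l$ are independent of each other and of $X_{l-D}$. Therefore
\[
\sum_y\E\Delta_y\le I(F_l;Z,S_A)\le I(F_l;T\mid X_{l-D})\le I(\theta;T)\le K^2.
\]
For the last term of~\eqref{eq:split}, let $Y=n\pi_{x_{l-D}}$. Then $\E[1/Y]\le1$ and $\log Y+1/Y-1\ge0$, so
\[
I(x_{l-D};T^{j-1}\mid X_{l-D})=\E\log Y\ge\E\Big[\log Y+\frac1Y-1\Big]\ge\big(\log(n\tau)-1\big)\Pr(Y>n\tau).
\]
This proves~\eqref{eq:shift}.

Summing~\eqref{eq:shift} over $l>jD$ and adding~\eqref{eq:openpart} gives
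\[
\Sigma_j\le\lambda\Sigma_{j-1}+L\tau K^2+\mathcal I_j.
\]
As $\lambda\ge1$, Lemma~\ref{lem:info} shows that $\Sigma_r$ is at most the right side of~\eqref{eq:progress}. Finally, $I(x_l;T)\le I(x_l;T\mid X_l)$ because $x_l$ is independent of $X_l$.
\end{proof}

\begin{theorem}[\textbf{Lower bound for all protocols}]\label{th:lower}
There are absolute constants $c,C>0$ such that, if $M\ge C\log^2K$, then for every $r\ge0$,
\begin{equation}\label{eq:lower}
\MSD_r\ge cR^2\Big(\big(c\min\{1,(r+1)\xi\}\big)^{r+1}+\min\Big\{1,\frac\xi K\Big\}\Big).
\end{equation}
The same bound holds for $\MSD_r^{\rm pure}$ with $\xi/K$ replaced by $\kappa^2M^2/(K^2\epsilon^2)$. Both bounds hold already for strongly convex aggregates.
\end{theorem}

\begin{proof}
Suppose that $\E\|\widehat\w-w^o\|^2<\rho_L^2/2$ on the random instance~\eqref{eq:hard}. By Markov's inequality and Lemma~\ref{lem:hard}, all digits can then be recovered from $T$ with probability at least $1/2$. Fano's inequality gives
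\begin{equation}\label{eq:fano}
I(x_l;T)\ge\tfrac12M\log2-\log2\ge M/4\qquad\text{for all }l\le L.
\end{equation}
Thus any choice of $h$ and $L$ that contradicts~\eqref{eq:fano} proves the lower bound $\rho_L^2/2$. We make one choice for each term of~\eqref{eq:lower}. In both, $h\ge1$ because $M$ exceeds a large constant.

\emph{Second term.} Take $L=1$ and $h=\lfloor\min\{K/4,\sqrt M/(4\epsilon)\}\rfloor$. Lemma~\ref{lem:info} gives $I(x_1;T)\le M/8$, contradicting~\eqref{eq:fano}. Here
\[
\rho_1^2=R^2(\beta/32)^2\ge cR^2\min\{1,\xi/K\}.
\]
Under pure privacy, take $h=\lfloor\min\{K/4,M/(16\epsilon)\}\rfloor$ instead.

\emph{First term.} If $r>2\log_2K$ and $c\le1/2$, the first term in the parentheses of~\eqref{eq:lower} is at most $K^{-2}$, and hence at most the second. So let $r\le2\log_2K$, and take
\[
h=\Big\lfloor\min\Big\{\frac K4,\frac{\sqrt{(r+1)MK}}{100\,\epsilon}\Big\}\Big\rfloor,\qquad
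L=rD+r+1,\qquad\tau=\frac1{(KL)^2}.
\]
Then $L=O(\log^2K)$ and $(r+1)\log(e/\tau)=O(\log^2K)$. The assumption on $M$ therefore ensures $(r+1)\log(e/\tau)\le\frac12\log n$. In particular, $\tau>e/n$ and
\[
\lambda^{-r}=\Big(1-\frac{\log(e/\tau)}{\log n}\Big)^r\ge\frac12.
\]
The sum in~\eqref{eq:progress} has $r+1$ terms, so Lemma~\ref{lem:progress} and~\eqref{eq:fano} give
\[
\tfrac14(r+1)M\le2\big(0.0432\,(r+1)M+1\big).
\]
This is false for $M\ge13$. Here $\rho_L^2=R^2(\beta/32)^{2(r+1)}$, and
\[
\beta^2\ge c\min\{1,\kappa^2h^2/K^2\}\ge c'\min\{1,(r+1)\xi\}
\]
for an absolute constant $c'>0$. Averaging the two lower bounds proves the theorem.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} together establish~\eqref{eq:main}. The proof of the second term of~\eqref{eq:lower} uses only the privacy of the output, so that term also applies to a trusted curator. We can therefore count the rounds needed to match one.

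\begin{corollary}[\textbf{Rounds needed to match a curator}]\label{cor:rounds}
Let $M\ge C\log^2K$.
\begin{enumerate}
\item[(a)] Fix $p\in(0,1)$ and $r\ge0$, and let $K\to\infty$ with $\xi=K^{-p}$. Then
\[
\MSD_r=\Theta\big(R^2K^{-p-\min\{pr,1\}}\big).
\]
The curator's error is attained up to a constant factor if and only if $r\ge\lceil1/p\rceil$.
\item[(b)] With constants depending only on $r$ and $\kappa$,
\[
\MSD_r^{\rm pure}=\Theta\Big(R^2\min\Big\{1,\Big(\frac{M}{K\epsilon^2}\Big)^{r+1}+\frac{M^2}{K^2\epsilon^2}\Big\}\Big).
\]
For fixed $\epsilon$ and $\kappa$, one coordinated round attains the error of a purely private curator up to a constant factor.
\end{enumerate}
\end{corollary}

\begin{proof}
Substitute into Theorems~\ref{th:upper} and~\ref{th:lower}, and note that $\widehat\w=0$ has error at most $R^2$. For $r=1$, the two summands in (b) differ by the factor $\epsilon^2$.
\end{proof}

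\section{Conclusion}

Perturbations need to cancel only rarely. For smooth losses with a strongly convex aggregate, $r$ coordinated rounds raise the local-privacy error to the power $r+1$, down to the error of a curator. No amount of uncoordinated communication improves this exponent. When $(r+1)\xi\le1$, our bounds agree in all of $K$, $M$, $\epsilon$, $\kappa$ and $r$, up to an absolute constant per round.

When $(r+1)\xi>1$, Theorem~\ref{th:lower} shows that the error decays at most geometrically in $r$, but it does not identify the rate. That regime, and aggregates without curvature, remain open.

\end{document}
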